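# PF-PM: DIMENSION-FREE PARTICLE COUNTS AND SHARP QUERY EXPONENTS FOR LINEAR DYNAMICS WITH ADAPTIVE MULTIMODAL OBSERVATION LIKELIHOODS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider an $M$-dimensional state with linear dynamics of norm at most $a<1$. It is driven by a $K$-dimensional "effective" process of size $\sigma$ and by Gaussian "residual" noise of variance $\Delta$ per coordinate. The observation likelihood may be multimodal and may depend on past observations, and its negative logarithm has Hessian between $-\kappa I$ and $LI$. Error is measured in total variation, averaged over data from the model.

When $\kappa\Delta\le(1-a)^2$, we give a particle filter (PF-PM) whose required number of particles over a finite horizon is independent of $M$ and $L$. The cost per particle is polynomial. For fixed $K$ and accuracy, and horizons logarithmic in $r=\sigma/\sqrt\Delta$, the number of particles is

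$$\exp\big[(1+o(1))\,K(\log r)^2/\log(1/\rho)\big],\qquad r\to\infty,$$

where $\rho$ is the smaller root of $(1-\rho)(\rho-a^2)=\kappa\Delta\rho$. If $\kappa>0$, no filter that accesses the likelihood through pointwise queries has a smaller worst-case query exponent. When $\kappa\Delta>(1-a)^2$, every such filter needs $e^{cM}$ queries in the worst case, even for $K=0$. For likelihoods that do not depend on past observations, we prove the first lower bound with at least half the exponent, and the second for $\kappa\Delta>1-a^2$.

**Index Terms:** particle filter, effective basis, Rao-Blackwellization, multimodal likelihood, query complexity.

## 1. INTRODUCTION

A filter computes the posterior $\pi_t$ of a hidden state $X_t\in\mathbb R^M$ given observations $Y_{1:t}$. A particle filter (PF) [1] can do so for a multimodal observation likelihood (OL), but its weights collapse when $M$ is large unless the number of particles, $N$, is enormous [2].

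Vaswani [3, 4] proposed a remedy for systems whose state noise is large only along a $K$-dimensional effective basis. Her filters sample the effective coordinates from the prior. They handle the residual coordinates by a Gaussian approximation (PF-EIS) or by the conditional mode (PF-MT). She proved that a small residual variance makes the one-step conditional posterior unimodal, and her simulations suggest that $N$ is then governed by $K$. She also noted that the residual coordinates can lose track, and left convergence open.

This raises three questions. Can $N$ be made independent of $M$? If so, how expensive is the effective basis? Is conditional unimodality the property that decides tractability? We answer them for linear dynamics and OLs of bounded curvature. We call an OL *adaptive* if it may depend on past observations, as it does for a steered sensor.

**(i)** If $\kappa\Delta\le(1-a)^2$ and $a<1$, a dimension-free $N$ approximates the whole $M$-dimensional posterior in expected total variation over a finite horizon (Theorem 1). The total residual variance $M\Delta$ may be arbitrarily large. The filter integrates out the residual *path* of each particle. We call it PF with Path Marginalization (PF-PM).

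**(ii)** A $K$-dimensional problem with resolution $1/r$ would suggest a cost of about $r^K$. Over adaptive OLs, the worst-case cost of the best query-based filter is instead $r^{(1+o(1))K\log r/\log(1/\rho)}$, for horizons $O(\log r)$ and dimensions polynomial in $r$ (Theorem 2 and Corollary 1). PF-PM attains it. The extra cost arises because observations can store old effective states in the posterior of the residual coordinates.

**(iii)** Over adaptive OLs, the threshold $(1-a)^2$ is exact: above it the query cost is exponential in $M$ (Theorem 3). One-step unimodality holds on the larger range $\kappa\Delta<1$, so it does not imply tractability.

PF-PM is an approximate Rao-Blackwellized PF [5], and replacing the Kalman step of such a filter by Monte Carlo is an existing idea [6]. The closest analysis is that of Chopin, Del Moral and Rubenthaler [7], who truncate the memory of path-dependent weights. Their bounds can be uniform in time, but they need a mixing kernel and two-sided bounds on the weights, and such bounds generally degrade with $M$. Local PFs [8] have dimension-free errors for local marginals under spatial mixing. Whiteley [9] proves dimension-free forgetting for log-concave OLs. We assume neither spatial structure nor a log-concave OL.

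For static targets, [10] samples Ising models at a cost exponential only in the number of outlying eigenvalues, and [11] proves query lower bounds by hiding a mode. Our lower bounds also hide a mode. The added difficulty is that the OL must be a normalized conditional density with prescribed curvature, and the hard data must be typical for it. To our knowledge, neither the exponent in (ii) nor the exact threshold in (iii) was known.

**Organization:** Sec. 2 gives the model, PF-PM and its analysis. The lower bounds are proved in Sec. 3. Examples and remaining questions are in Sec. 4.

## 2. PF-PM: PF WITH PATH MARGINALIZATION

Let $X_0=0$ and $S_0=0$. For $t\le T$, with independent noises,

$$
\begin{aligned}
S_t&=f(S_{t-1})+\nu_{t,s}, &\nu_{t,s}&\sim\mathcal N(0,\Sigma_s),\quad S_t\in\mathbb R^K,\\
X_t&=AX_{t-1}+BS_t+\nu_t, &\nu_t&\sim\mathcal N(0,\Delta I_M),\\
Y_t&\sim g_t(y\mid X_t,Y_{1:t-1})\,dy .
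\end{aligned}\tag{1}
$$

Here $dy$ is any $\sigma$-finite reference measure. Write $E_t(x)=-\log g_t(Y_t\mid x,Y_{1:t-1})$. If $g_t$ does not depend on $Y_{1:t-1}$, then (1) is a hidden Markov model (HMM).

**Assumption 1.**

1. *$\|A\|\le a$ with $0<a\le1$, and $\|B\|\le1$.*
2. *$f$ is 1-Lipschitz and $\Sigma_s\succeq\Delta I$. Each coordinate satisfies $\Pr(|S_{t,p}|>x)\le2e^{-x^2/2\sigma^2}$ for $t\le T$.*
3. *For all observation histories, $E_t$ is $C^2$ and $-\kappa I\preceq\nabla^2E_t\preceq LI$, where $0\le\kappa\le L$.*

Put $r=\sigma/\sqrt\Delta$, and increase $\sigma$ if necessary so that $r\ge8$. The product $\kappa\sigma^2$ is unrestricted, so $\pi_t$ can have many well separated modes. When $a<1$ and $\kappa\Delta\le(1-a)^2$, define

$$
\rho=\text{the smaller root of }(1-\rho)(\rho-a^2)=\kappa\Delta\rho,\qquad
\Gamma=\frac{K(\log r)^2}{\log(1/\rho)}.\tag{2}
$$

As $\kappa\Delta$ goes from $0$ to $(1-a)^2$, $\rho$ increases continuously from $a^2$ to $a$.

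Fix an effective path $s=s_{1:t}$. Given $S_{1:t}=s$, let $\mu_t^s$ and $\pi_t^s$ be the laws of $X_t$ conditioned on $Y_{1:t-1}$ and on $Y_{1:t}$, respectively. The density of $X_{1:t}$ given $s$ and $Y_{1:t}$ is proportional to $e^{-U_t^s}$, where

$$
U_t^s(x_{1:t})=\sum_{k\le t}\Big[\frac{|x_k-Ax_{k-1}-Bs_k|^2}{2\Delta}+E_k(x_k)\Big].
$$

The likelihood of $s$ is $Z_t(s)=(2\pi\Delta)^{-Mt/2}\int e^{-U_t^s}$. Its increment is $G_t(s)=Z_t(s)/Z_{t-1}(s)$, with $Z_0=1$.

---

**Algorithm 1 PF-PM.** Computing $\pi_t^N=\sum_iw_t^i\,\pi_t^{s^i}$ for target error $\epsilon$. Start from empty paths with equal weights.

1. *Sample effective paths:* independently for each $i$, select a path from time $t-1$ using the weights $w_{t-1}$. Append a draw from $\mathcal N(f(s_{t-1}),\Sigma_s)$ to obtain $s^i$.
2. *Find the path mode:* minimize $U_t^{s^i}$ by gradient descent.
3. *Marginalize and weight:* starting from the mode, use (F2) below to compute an estimate $\hat G_t^i$ of $G_t(s^i)$ with relative error $\delta=\epsilon/(8T)$. Set $w_t^i\propto\hat G_t^i$.

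To sample from $\pi_t^N$, select $i$ using $w_t$, sample from $e^{-U_t^{s^i}}$ by (F2), and return $x_t$.

---

**Theorem 1 (Dimension-free particle count).** *Let Assumption 1 hold with $K\ge1$, $a<1$ and $\kappa\Delta\le(1-a)^2$. Let $0<\epsilon<1$ and $\ell=\log(rKT/\epsilon)$. There is a constant $C$, depending only on $a$ and $\kappa\Delta$, such that*

$$\max_{t\le T}\ \mathbb E\,\|\pi_t^N-\pi_t\|_{TV}\le\epsilon$$

*under either of the following conditions:*

*(a) $\log N\ge K\ell^2/\log(1/\rho)+CK\ell\log\ell$;*

*(b) $\kappa\Delta<(1-a)^2$ and $N\ge(T/\epsilon)^2\exp[CK\log^2(rK\ell)]$.*

*The expectation is over the algorithm and data from (1). The same bound holds for the conditional law of a returned sample given the data. The number of evaluations of the $E_t$ and their gradients is at most*

$$N\cdot\mathrm{poly}(M,K,T,L\Delta,1/a,1/\epsilon,\log r,\log N).$$

Part (a) has the sharp dependence on $r$. Part (b) shows that $N=(T/\epsilon)^{2+o(1)}$ suffices when the other parameters are fixed.

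In all proofs we rescale so that $\Delta=1$ and $\sigma=r$. We write $\|\cdot\|_1$ for the total mass norm, so $\|\cdot\|_{TV}=\frac12\|\cdot\|_1$. A density $e^{-V}$ is called *$v$-narrow* if $V(x)-|x|^2/2v$ is convex. We use two known results.

**(F1)** If $\nu$ is $v$-narrow, then for every probability measure $\mu$ and every $\tau>0$,

$$\mathrm{KL}\big(\mu*\mathcal N(0,\tau I)\,\|\,\nu*\mathcal N(0,\tau I)\big)\le\frac{v}{v+\tau}\,\mathrm{KL}(\mu\|\nu).$$

This is the upper bound in [12, Theorem 1.6], combined with the Bakry–Émery criterion.

**(F2)** Let $U$ on $\mathbb R^n$ have a known minimizer and satisfy $c_1I\preceq\nabla^2U\preceq c_2I$ with $c_1>0$. Then $\mathrm{poly}(n,c_2/c_1,1/\delta,\log(1/\delta'))$ evaluations of $U$ and $\nabla U$ suffice to estimate $\int e^{-U}$ with relative error $\delta$ and failure probability $\delta'$ [13]. They also suffice to sample from the density proportional to $e^{-U}$ within total variation $\delta'$ [14].

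### 2.1. Averaging the Error over Observations

A Bayes update can greatly magnify an error for one observation, but it cannot do so on average. This idea appears in [15] for simplified belief states. We apply it to unnormalized particle measures.

Assume for now that $|\hat G_t^i/G_t(s^i)-1|\le\delta$ always holds. Treat the data $y$ as fixed, and let $\mathbb E_0$ average over the algorithm only. Let $\alpha_t$ be the law from which step 1 draws the paths. Define

$$\hat Z_t=\prod_{k\le t}\frac1N\sum_i\hat G_k^i,\qquad\bar\mu_t^s=\mu_t^s\otimes\mathcal N(f(s_t),\Sigma_s).$$

Thus $\bar\mu_t^s$ is the law of $(X_t,S_{t+1})$ given $s$ and $y_{1:t-1}$. The sampling error at time $t$ is

$$\mathcal E_t=\frac1N\sum_i\bar\mu_t^{s^i}-\int\bar\mu_t^s\,\alpha_t(ds),\qquad
e_t=\int\mathbb E_0\big[\hat Z_{t-1}\|\mathcal E_t\|_1\big]\,dy_{1:t-1}.$$

**Lemma 1.** *For $t\le T$,*

$$\mathbb E_0[\hat Z_{t-1}\alpha_t(ds)]\le2Z_{t-1}(s)\Pr(S_{1:t}\in ds),\tag{3}$$

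$$\mathbb E\|\pi_t^N-\pi_t\|_{TV}\le\sum_{k\le t}(e_k+2\delta).\tag{4}$$

*Proof.* Condition on the algorithm before step 1 at time $t$. The conditional mean of $\hat Z_t\alpha_{t+1}(ds,ds_{t+1})$ is at most

$$(1+\delta)\hat Z_{t-1}\,\alpha_t(ds)\,G_t(s)\,\mathcal N(ds_{t+1};f(s_t),\Sigma_s).$$

Induction and $(1+\delta)^T\le2$ give (3). In particular, $\int\mathbb E_0\hat Z_{t-1}\,dy_{1:t-1}\le2$.

Let $\mathcal K$ be the transition kernel of the Markov chain $(X_t,S_{t+1})$. Its unnormalized filter is $\gamma_t=g_t\cdot(\gamma_{t-1}\mathcal K)$, which has mass $p(y_{1:t})$. Set $\hat\gamma_0=\gamma_0$ and

$$\hat\gamma_t=\hat Z_t\sum_iw_t^i\,\pi_t^{s^i}\otimes\mathcal N(f(s_t^i),\Sigma_s)
=\frac{\hat Z_{t-1}}N\sum_i\frac{\hat G_t^i}{G_t(s^i)}\;g_t\cdot\bar\mu_t^{s^i}.$$

Since $\hat\gamma_{t-1}\mathcal K=\hat Z_{t-1}\int\bar\mu_t^s\,\alpha_t(ds)$, we have

$$\|\hat\gamma_t-\gamma_t\|_1\le\big\|g_t\cdot[(\hat\gamma_{t-1}-\gamma_{t-1})\mathcal K+\hat Z_{t-1}\mathcal E_t]\big\|_1+\frac{\delta\hat Z_{t-1}}N\sum_iG_t(s^i).$$

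The signed measure in brackets does not depend on $y_t$, and $\int g_t\,dy_t=\int G_t\,dy_t=1$. Hence $\int\mathbb E_0\|\hat\gamma_t-\gamma_t\|_1\,dy_{1:t}$ increases by at most $e_t+2\delta$ at time $t$. Normalizing gives $p(y_{1:t})\|\pi_t^N-\pi_t\|_1\le2\|\hat\gamma_t-\gamma_t\|_1$, which proves (4). ∎

### 2.2. Forgetting the Effective Path

We next show that few of the measures $\bar\mu_t^s$ are distinguishable. For $0<\omega<1$, define $|s|_\omega^2=\sum_{k\le t}\omega^{t-k}|s_k|^2$.

Put $v=1/(1-\rho)$ and $v'=v/(1-\kappa v)$. Equation (2) gives

$$1-\kappa v=a^2/\rho,\qquad v=1+a^2v'.\tag{5}$$

The next lemma alternates entropy contraction with conditioning, as in [16, 17].

**Lemma 2 (Average forgetting).** *Let $0<\eta\le\frac12$ and $\rho_\eta=(v-1)/(v-\eta)=\rho+O(\eta)$. Let $\mathbb E^s$ average over data generated with $S_{1:t}=s$. Then, for all paths $s,s'$,*

$$\mathbb E^s\|\bar\mu_t^s-\bar\mu_t^{s'}\|_1\le2\eta^{-1/2}|s-s'|_{\rho_\eta}.$$

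*Proof.* We first show that every $\mu_k^s$ is $v$-narrow and every $\pi_k^s$ is $v'$-narrow. The law $\mu_1^s$ is 1-narrow. Multiplication by $e^{-E_k}$ turns a $v$-narrow density into a $v'$-narrow one. For prediction, Cauchy–Schwarz and (5) give

$$|z|^2/v\le|x|^2/v'+|z-Ax|^2.$$

So if $e^{-V}$ is $v'$-narrow, then $V(x)+|z-Ax|^2/2-|z|^2/2v$ is jointly convex. By Prékopa's theorem, the predicted density is $v$-narrow.

Let $d_k=\mathbb E^s\,\mathrm{KL}(\mu_k^s\|\mu_k^{s'})$. Both paths use the same observation kernel, so the chain rule for $(X_k,Y_k)$ gives $\mathbb E^s\,\mathrm{KL}(\pi_k^s\|\pi_k^{s'})\le d_k$. Now split prediction into three operations:

1. Add $\mathcal N(0,(1-\eta)a^{-2}I)$. By (F1), this multiplies the divergence by at most $a^2v'/(a^2v'+1-\eta)=\rho_\eta$.
2. Multiply by $A$ and add $\mathcal N(0,(1-\eta)(I-AA^T/a^2))$. This does not increase the divergence.
3. Add $\mathcal N(Bs_{k+1},\eta I)$, or $\mathcal N(Bs'_{k+1},\eta I)$ for the second path. This adds at most $|s_{k+1}-s'_{k+1}|^2/2\eta$.

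Since $d_1\le|s_1-s_1'|^2/2$, it follows that $d_t\le|s-s'|_{\rho_\eta}^2/2\eta$. The Gaussian factors of $\bar\mu_t^s$ and $\bar\mu_t^{s'}$ have divergence at most $|s_t-s_t'|^2/2$. Apply Pinsker's inequality to each factor. ∎

Part (b) of the theorem uses a stronger divergence, with an unspecified rate.

**Lemma 3 (Uniform forgetting).** *If $\kappa<(1-a)^2$, there are $\omega<1$ and $C_1\ge1$, depending only on $a$ and $\kappa$, such that for all data and paths,*

$$\int(\bar\mu_t^s)^2/\bar\mu_t^{s'}\le\exp(C_1|s-s'|_\omega^2).$$

*Proof.* We use exponential weights, as in the Combes–Thomas method. On paths of length $t-1$, let $(\mathcal Dx)_k=x_k-Ax_{k-1}$ and $(\Omega x)_k=\omega^{(t-k)/2}x_k$. Then $\|\mathcal D^{-1}\|\le1/(1-a)$. With $z=\Omega x$, direct expansion gives

$$\langle\Omega x,\Omega\mathcal D^T\mathcal Dx\rangle=|\mathcal Dz|^2-(\omega^{1/2}+\omega^{-1/2}-2)\sum_kz_k\cdot Az_{k-1}.$$

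For $\omega$ close enough to 1, this is at least $(\kappa+c)|z|^2$ for some $c>0$.

Run stationary Langevin diffusions for $U_{t-1}^s$ and $U_{t-1}^{s'}$ with the same Brownian motion. Their difference $x$ satisfies

$$\dot x=-(\mathcal D^T\mathcal D+H)x+\mathcal D^TB(s-s'),$$

where $H\succeq-\kappa I$ is block diagonal and so commutes with $\Omega$. The derivative of $|\Omega x|$ is therefore at most $-c|\Omega x|+2|s-s'|_\omega$. A weak limit in diffusion time gives a coupling of $\pi_{t-1}^s$ and $\pi_{t-1}^{s'}$ whose two points are almost surely within $2|s-s'|_\omega/(c\sqrt\omega)$.

Under this coupling, $\mu_t^s$ and $\mu_t^{s'}$ are mixtures of unit-covariance Gaussians whose paired means differ by $O(|s-s'|_\omega)$. The functional $\int p^2/q$ is jointly convex, and $\int\mathcal N(b,I)^2/\mathcal N(b',I)=e^{|b-b'|^2}$. The remaining Gaussian factor contributes at most $e^{|s_t-s_t'|^2}$. ∎

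**Lemma 4 (Counting paths).** *Suppose $\ell_0=\log(b\sqrt K/h)\ge2$. There is a map $s\mapsto\hat s$ on $\mathbb R^{Kt}$, taking $n$ values, such that $|s-\hat s|_\omega\le h$ on $[-b,b]^{Kt}$ and*

$$\log n\le K\ell_0^2/\log(1/\omega)+O(K\ell_0\log\ell_0).$$

*The implied constant is uniform in $t$ and for $\omega$ in compact subsets of $(0,1)$.*

*Proof.* Let $c=\log(1/\omega)$ and $J=\lceil(2\ell_0+\log\frac2{1-\omega})/c\rceil$. First project onto the box. Replace $s_{t-j}$ by zero for $j\ge J$. This contributes at most $Kb^2\omega^J/(1-\omega)\le h^2/2$ to the squared error.

For $j<J$, round each coordinate with error at most $h\omega^{-j/2}/\sqrt{2KJ}$. This contributes at most $h^2/2$ and uses at most $1+\sqrt{2J}\,e^{\ell_0-jc/2}$ values per coordinate. Take logarithms and use $\sum_{j\ge0}(\ell_0-jc/2)_+\le\ell_0+\ell_0^2/c$. ∎

### 2.3. Proof of Theorem 1

Put $\epsilon'=\epsilon/(100T)$ and $b=r\sqrt{2\log(2KT/\epsilon')}$. The true effective path leaves the box $[-b,b]^{Kt}$ with probability at most $\epsilon'$.

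*Part (a).* Take $\eta=1/\ell$, and apply Lemma 4 with $\omega=\rho_\eta$ and $h=\epsilon'\sqrt\eta$. The empirical law of $N$ independent draws on $n$ points has mean $L^1$ error at most $\sqrt{n/N}$. Replacing each $s$ by $\hat s$ therefore bounds the conditional mean of $\|\mathcal E_t\|_1$ by

$$2\int\|\bar\mu_t^s-\bar\mu_t^{\hat s}\|_1\,\alpha_t(ds)+\sqrt{n/N}.$$

Inequality (3) converts this integral into an average over the true joint law of the path and the data. By Lemma 2, $\mathbb E\|\bar\mu_t^S-\bar\mu_t^{\hat S}\|_1\le4\epsilon'$, including the paths outside the box. Hence $e_t\le18\epsilon'$ when $N\ge n/\epsilon'^2$.

Here $\ell_0\le\ell+O(\log\ell)$ and $1/\log(1/\rho_\eta)=1/\log(1/\rho)+O(1/\ell)$. So condition (a) implies $N\ge n/\epsilon'^2$.

*Part (b).* Take $\omega$ from Lemma 3 and $h=C_1^{-1/2}$. Partition the box into cells $F$ on which $\hat s$ is constant. By the variance bound and Cauchy–Schwarz, one cell contributes at most

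$$\frac1{\sqrt N}\int\Big(\int_F(\bar\mu_t^s)^2\,\alpha_t(ds)\Big)^{1/2}
\le\frac1{\sqrt N}\Big(\int_F\int\frac{(\bar\mu_t^s)^2}{\bar\mu_t^{\hat s}}\,\alpha_t(ds)\Big)^{1/2}
\le\sqrt{\frac{3\alpha_t(F)}N}$$

to the conditional mean of $\|\mathcal E_t\|_1$. The complement of the box contributes at most twice its $\alpha_t$-mass. Summing and using (3) gives $e_t\le4\epsilon'+2\sqrt{3n/N}$. Now $\ell_0=O(\log(rK\ell))$, so condition (b) gives $e_t\le6\epsilon'$.

In both cases, (4) is at most $\epsilon/2$.

*Cost.* For scalars with $z_0=0$,

$$\sum_{k\le t}(z_k-az_{k-1})^2=(1-a)^2\sum_kz_k^2+a\sum_k(z_k-z_{k-1})^2+a(1-a)z_t^2.$$

This is at least $[(1-a)^2+a/T^2]\sum_kz_k^2$. Since $\|A^j\|\le a^j$, the norm of $\mathcal D^{-1}$ is at most that of its scalar version. Therefore

$$(a/T^2)I\preceq\nabla^2U_t^s\preceq(4+L)I,$$

even when $\kappa=(1-a)^2$.

The cost of gradient descent is logarithmic in its accuracy and in $|\nabla U_t^s(0)|$. To bound this gradient, take a unit vector $e$ and integrate

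$$g_t(y\mid x+e)\ge g_t(y\mid x)\,e^{-e\cdot\nabla E_t(x)-L/2}$$

over $y$. This gives $\mathbb E\,e^{-e\cdot\nabla E_t(X_t)}\le e^{L/2}$. Also $|\nabla E_t(0)|\le|\nabla E_t(X_t)|+L|X_t|$. Each particle value has norm at most $T$ times the sum of $|f(0)|$ and the largest noise drawn, and $|f(0)|^2+\operatorname{tr}\Sigma_s\le4Kr^2$. By Markov's inequality, all initial gradients are polynomial in $M,K,T,L,r,N,1/\epsilon$, except with probability $\epsilon/8$. On that exceptional event we stop and return an arbitrary answer.

Subtracting a negligibly small linear term makes the approximate minimizer exact, so (F2) applies. Choose its failure probabilities to total at most $\epsilon/8$. Outside this failure event, the run agrees with one whose estimates are clipped to $[(1-\delta)G_t,(1+\delta)G_t]$, and Lemma 1 applies to the clipped run. Allow a further error of $\epsilon/8$ for the returned sample. The total is below $\epsilon$. ∎

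**Remark 1.** Suppose $A=aI$ and the residual covariance is any $0\prec\Sigma_r\preceq\Delta I$. Whitening $X_t$ and rescaling $S_t$ shows that Theorem 1 holds with $r=\sigma\max(\Delta^{-1/2},\|\Sigma_r^{-1/2}B\|)$.

## 3. LOWER BOUNDS FOR QUERY-BASED FILTERS

A *query-based filter* knows the dynamics, sees $Y_{1:T}$, and has unlimited computation and randomness. It learns about the OL only through queries. A query names a time, a state and any observation history. It returns the OL and all its state derivatives at that point.

The filter makes at most $Q$ queries and outputs $\hat X_T$. It *succeeds* on a model if

$$\mathbb E\,\|\mathrm{Law}(\hat X_T\mid Y_{1:T})-\pi_T\|_{TV}\le1/4.$$

The bootstrap PF, PF-EIS, PF-MT and PF-PM are all of this form when their modes are computed from evaluations.

**Theorem 2 (Cost of an effective basis).** *Fix $K\ge1$, $0<a<1$, $0<\kappa\Delta\le(1-a)^2$ and $\eta>0$. There is a constant $C$ with the following property. For all large $r$, there is a family of models satisfying Assumption 1, with*

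$$A=aI,\quad f=0,\quad M\le r^C,\quad T\le C\log r,\quad L\Delta\le C,$$

*such that any filter succeeding on the whole family has $\log Q\ge(1-\eta)\Gamma$.*

*If $A$ is instead allowed to be $a$ times a shift matrix, there is such a family of HMMs with $\Gamma$ replaced by $K(\log r)^2/\log(1/a^2)$, which is at least $\Gamma/2$.*

Theorem 1(a) has $\ell=(1+o(1))\log r$ in this regime. Together the two theorems give the following.

**Corollary 1 (Exact exponent).** *Fix parameters as in Theorem 2, and any sufficiently large $C$. Let $Q^*$ be the least query budget with which a filter succeeds on all models satisfying Assumption 1 with $M\le r^C$, $T\le C\log r$ and $L\Delta\le C$. For all large $r$,*

$$(1-\eta)\Gamma\le\log Q^*\le(1+\eta)\Gamma.$$

**Theorem 3 (Threshold).** *Fix $0<a\le1$ and $\kappa\Delta>(1-a)^2$. There are $c>0$, $T$ and $L$ such that, for all large $M$, success on some family of models satisfying Assumption 1 with $K=0$ and $A=aI$ requires $Q\ge e^{cM}$.*

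*If $\kappa\Delta>1-a^2$, the models can be taken to be HMMs. If $a=1$ and $\kappa\Delta\le1$, one can take $T=\lceil2/(\kappa\Delta)\rceil$, with $c$ and $L/\kappa$ absolute constants.*

The proofs use two sensors. The first turns posterior uncertainty into query cost. The second moves uncertainty between directions of the state space.

### 3.1. A Sensor with a Hidden Mode

Fix $\kappa''>0$, $\Lambda\ge3$ and $d\ge1$. On the torus $(\mathbb R/\Lambda\mathbb Z)^d$, use the chordal metric given by

$$\|y\|^2=\sum_k(\Lambda/\pi)^2\sin^2(\pi y_k/\Lambda).$$

On $[-\Lambda/2,\Lambda/2]^d$ we have $\frac2\pi|y|\le\|y\|\le|y|$. The function $\|y\|^2$ has gradient of norm at most $2\|y\|$ and Hessian of norm at most 2.

Let $h:\mathbb R\to[0,1]$ be smooth, equal to 1 on $(-\infty,\frac12]$ and to 0 on $[1,\infty)$. Define the density

$$k(y)\propto\exp\big[(d\log\Lambda+3)\,h(\|y\|^2/R^2)\big],\qquad R^2=C_0\,d\log\Lambda.$$

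A sufficiently large $C_0=C_0(\kappa'')\ge1$ gives $\|\nabla^2\log k\|\le\kappa''$. The exponent is maximal on the centered unit cube. Hence $\zeta\sim k$ satisfies $\Pr(\|\zeta\|>R)\le e^{-3}<0.05$.

Let $O$ denote all other observations up to time $T$, produced by sensors known to the filter. Let $z\in\mathbb R^d$ list the components of $X_T$ along $d$ orthonormal directions determined by $O$. Append to $Y_T$ the observation

$$Y^*=z+\theta+\zeta\pmod\Lambda.$$

The offset $\theta$ indexes the family of models.

**Lemma 5.** *Suppose $(O,z)$ is within total variation $0.1$ of a pair $(O',z')$ such that $\Pr(\|z'-c(O')\|\le2R)\le p$ for every measurable function $c$. Then success for all $\theta$ requires $Q+1\ge1/(2p)$.*

*Proof.* Draw $\theta$ uniformly. Then $Y^*$ is independent of $(O,z,\zeta)$. The set $\{x:\|Y^*-\theta-z(x)\|\le R\}$ has mean posterior mass at least $0.95$. A successful filter therefore outputs a point of this set with probability at least $0.7$.

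Consider the run in which every query to $k$ is answered by its constant value outside the ball of radius $R$, with zero derivatives. The queries and output of this run depend only on $O$, $Y^*$ and the filter's randomness.

A true answer at $(y,x)$ can differ only if $\|y-\theta-z(x)\|\le R$. Substitute $\theta=Y^*-z-\zeta$. When $\|\zeta\|\le R$, this condition places $z$ within $2R$ of $Y^*-y+z(x)$. The same applies to the output, with $y=Y^*$. A union bound over these $Q+1$ points gives $0.7\le0.05+0.1+(Q+1)p$. ∎

### 3.2. A Relay Sensor

Let $z$ be a scalar and $\xi$ a long Gaussian vector. The relay reports a unit vector $u$ for which $u\cdot\xi\approx\lambda z$. The report alone says almost nothing about $z$, but conditioning on it places a copy of $z$ inside $\xi$. The curvature this requires is that of

$$q_\beta(z,w)=\frac{(w-\lambda z)^2}{2\tau}-\frac{w^2}{2\beta},$$

where $\beta$ is the variance of the coordinates of $\xi$. The Hessian of $q_\beta$ increases with $\beta$. When $\kappa\beta<1$, computing a $2\times2$ determinant gives

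$$\nabla^2q_\beta\succ-\kappa I\iff\lambda^2+\kappa\tau<\frac{\kappa\beta}{1-\kappa\beta}.\tag{6}$$

**Lemma 6 (Relay).** *Fix $\kappa',\tau>0$, $\lambda\ge0$ and $0<v_-\le v_+$ with $\nabla^2q_{v_-}\succ-\kappa'I$. For every large integer $D$, put $m=D^6$. There is an OL $g(y\mid z,\xi)$ on $\mathbb R\times\mathbb R^m$, with outputs in $\mathbb S^{m-1}\cup\{\emptyset\}$, that has the following properties.*

1. *For every output, $-\kappa'I\preceq-\nabla^2\log g\preceq CI$ everywhere, with $C$ independent of $D$.*
2. *Let $(O,z)$ be any random pair. Let $\xi\sim\mathcal N(0,v_0I_m)$ be independent of it, where $v_0\in[v_-,v_+]$, and let $Y\sim g(\cdot\mid z,\xi)$. Then $(O,z,Y,Y\cdot\xi)$ is within total variation $2e^{-\sqrt D}+\Pr(|z|>D)$ of*

$$(O,\ z,\ u,\ \lambda z+\sqrt\tau\,\zeta_0).$$

*Here $u$ is uniform on the sphere, $\zeta_0$ is standard normal, and $u$, $\zeta_0$ and $(O,z)$ are independent.*

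*Proof.* Write $I_j=[v_--j\delta_0,\ v_++j\delta_0]$. Choose $0<\delta_0<\min(v_-/4,\kappa'/2)$ so small that $\nabla^2q_\beta\succeq-(\kappa'-2\delta_0)I$ for $\beta\in I_4$.

*Step 1: a truncated likelihood.* Put $\beta=|\xi|^2/m$. For uniform $u$, the projection $w=u\cdot\xi$ has density

$$p_\beta(w)=c_m\beta^{-1/2}\big(1-w^2/(m\beta)\big)_+^{(m-3)/2},\qquad c_m\to(2\pi)^{-1/2}.$$

Let $\varphi$ be the $\mathcal N(0,\tau)$ density, and set $\Psi=\log p_\beta(w)-\log\varphi(w-\lambda z)$. For $|(z,w)|=O(D)$ and $\beta\in I_4$,

$$\Psi=q_\beta(z,w)+\log\big(c_m\sqrt{2\pi\tau/\beta}\big)+O(D^4/m).$$

The remainder obeys the same bound after up to three differentiations.

Let $D_1=(3+2\lambda)D$ and $\chi_1=h\big(J_0^{-1}\log(|(z,w)|/D_1)\big)$, where $J_0$ is a large constant. Then $\chi_1=1$ on the disc of radius $D_1$, and $\chi_1$ vanishes outside a disc of radius $O(D)$. Its derivatives of order $j\ge1$ are $O(J_0^{-1}|(z,w)|^{-j})$. Consequently

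$$\nabla_{z,w}^2(\chi_1\Psi)=\chi_1\nabla^2q_\beta+O(1/J_0)+o(1).$$

Let $\chi_2(\beta)$ be a smooth cutoff equal to 1 on $I_3$ and supported in $I_4$. Define $F_u(z,\xi)$ as $\chi_1\chi_2\Psi$ evaluated at $(z,u\cdot\xi,|\xi|^2/m)$, extended by zero.

The map $(z,\xi)\mapsto(z,u\cdot\xi)$ is an orthogonal projection. On the support of $F_u$ we have $|\nabla\beta|=O(m^{-1/2})$ and $\nabla^2\beta=O(1/m)$. So all Hessian terms involving $\beta$ are $O(D^2/\sqrt m)=o(1)$. Choosing first $J_0$ and then $D$ large gives

$$-(\kappa'-\delta_0)I\preceq\nabla^2F_u\preceq CI.\tag{7}$$

All derivatives of $F_u$ up to order three are $O(D^2)$ in operator norm.

*Step 2: its total mass.* Let $Z(z,\xi)=\int e^{-F_u}du$, where $du$ is the uniform probability measure. For $\chi\in[0,1]$ we have $e^{-\chi\Psi}\le1+e^{-\Psi}$, and $p_\beta e^{-\Psi}=\varphi(w-\lambda z)$. Thus $Z\le2$. It follows that the derivatives of $Z$ up to order three are $O(D^6)$ everywhere.

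Suppose $|z|\le2D$ and $\beta\in I_3$. Then $\chi_1\chi_2\ne1$ forces both $|w|>D$ and $|w-\lambda z|>D$. Gaussian and spherical tail bounds give $|Z-1|\le e^{-cD^2}$ on this region.

Now restrict to $\mathcal R=\{|z|\le3D/2,\ \beta\in I_2\}$. Taylor's formula with step $e^{-cD^2/3}$, together with the third-derivative bound, shows that the first two derivatives of $Z$ are at most $e^{-c'D^2}$ on $\mathcal R$.

*Step 3: exact normalization.* Let $\chi_3(z/D,\beta)$ be a fixed smooth cutoff, equal to 1 for $|z|\le D$ and $\beta\in I_1$, and supported in $\mathcal R$. Put $\psi=\sqrt D\,(2\chi_3-1)$ and $W=1/(1+e^{-\psi})$. Define

$$g(u\mid z,\xi)=We^{-F_u},\qquad g(\emptyset\mid z,\xi)=1-WZ=(1-W)\big[1+e^\psi(1-Z)\big].$$

The first two derivatives of $\psi$ are $o(1)$, so the Hessians of $\log W$ and $\log(1-W)$ are $o(1)$.

The function $e^\psi(1-Z)$ and its first two derivatives also tend to zero uniformly. On $\mathcal R$ this follows from Step 2 and $\psi\le\sqrt D$. Off $\mathcal R$ it follows from $\psi=-\sqrt D$ and the polynomial bounds on $Z$. Hence $g$ is a positive, normalized OL, and (7) proves property 1.

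*Step 4: the output law.* The event $\beta\notin I_1$ has probability at most $e^{-cm}$. If $\beta\in I_1$ and $|z|\le D$, then $w=Y\cdot\xi$ has density at least $(1-e^{-\sqrt D})\varphi(w-\lambda z)$ on $|w-\lambda z|\le D$. This proves the stated bound for $(O,z,w)$.

Rotating $\xi$ and $Y$ together preserves their joint law with $(O,z)$ and leaves $w$ unchanged. So, given $Y\ne\emptyset$, the output is uniform and independent of $(O,z,w)$. ∎

When a relay returns $\emptyset$, later sensors use a fixed unit vector in place of its output. When $\lambda=0$, we feed the relay the constant $z=0$.

### 3.3. Proof of Theorem 2

Take $A=aI$ and i.i.d. $S_t\sim\mathcal N(0,r^2I)$. Let $B$ be the embedding in the first $K$ coordinates. A *direction* is a unit vector $e$ determined by past observations and supported outside these coordinates. Its value evolves as

$$e\cdot X_{t+1}=a\,e\cdot X_t+\mathcal N(0,1).\tag{8}$$

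For orthonormal directions, the noises in (8) are independent of each other and of the past.

We first describe the *ideal* process, in which each relay has exactly the comparison law in Lemma 6.

*Step 1: directions with increased variance.* Choose $0<\kappa_0<\kappa$ and define

$$v_1=1,\qquad\tau_j=\frac{v_j}{1-\kappa_0v_j},\qquad v_{j+1}=1+a^2\tau_j.\tag{9}$$

A *level 1* direction is a coordinate that has never been observed. Its variance lies in $[1,1/(1-a^2)]$.

To produce a level $j+1$ direction for time $t+1$, take $m$ level $j$ directions $e_1,\dots,e_m$ at time $t$, with disjoint supports. Apply a relay to their values, with $\lambda=0$, $\tau=\tau_j$ and $\kappa'=\kappa$. This is allowed because $1/\tau_j-1/v_j=-\kappa_0$. By (8), the direction $\sum_iu_ie_i$ has value $\mathcal N(0,v_{j+1})$ at time $t+1$, independent of the outputs. Using disjoint sets of $m^{J-1}$ coordinates, we can thus supply independent level $J$ directions at any time $t\ge J$.

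The sequence (9) increases to its smallest fixed point. This is the number $v$ in (5), computed with $\kappa_0$ in place of $\kappa$. Hence $a^2/(1-\kappa v_J)$ is arbitrarily close to $\rho$ when $\kappa_0$ is close to $\kappa$ and $J\ge2$ is large. By (6) with $\beta=v_J$, we can fix admissible $\lambda,\tau>0$ for which

$$\tilde\rho=a^2(1+\lambda^2)<\rho$$

is as close to $\rho$ as we wish. None of these choices depends on $r$.

*Step 2: storing the effective path.* Put $n=\lfloor2\log r/\log(1/\tilde\rho)\rfloor$ and $T=J+n$. At each time $t=J,\dots,T-1$, apply the relays below, with parameters $(\lambda,\tau)$. Each uses its own $m$ new level $J$ directions $e_i$. Write $\tilde u=\sum_iu_ie_i$ for its output direction.

- *Copy.* For each $p\le K$, use the input $z=X_{t,p}$. Add $\tilde u$ to a list of stored directions.
- *Amplify.* For each previously stored direction $e$, use the input $z=e\cdot X_t$. Replace $e$ by $(e+\lambda\tilde u)/\sqrt{1+\lambda^2}$.

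Amplification multiplies the stored value by $\sqrt{1+\lambda^2}$ and adds independent Gaussian noise. With (8), the gain per time step is $\sqrt{\tilde\rho}$. So the $d=Kn$ stored values at time $T$ are

$$z_{j,p}=a\lambda\,\tilde\rho^{(j-1)/2}X_{T-j,p}+\text{noise},\qquad1\le j\le n,\quad p\le K.\tag{10}$$

The noises are independent of the first $K$ coordinates of the state. The whole vector $z$ is independent of the relay outputs $O$.

*Step 3: the actual model.* Relays used at the same time are conditionally independent given the state and past observations. They act on orthogonal subspaces, so their product satisfies Assumption 1 with a constant $L$.

Take $D=\lceil r^2\rceil$. The numbers of coordinates and of relays are $O(n^2m^J)$, which is polynomial in $r$.

Replace the relays by their ideal laws one at a time, in chronological order. At each replacement, $\xi$ is Gaussian and independent of the earlier outputs and of all other values still in use. The only function of $\xi$ used later is $u\cdot\xi$. So Lemma 6 applies. Every ideal input $z$ is centered Gaussian with variance $O(r^2)$, since $a<1$ and $\tilde\rho<1$. The total error is at most $\mathrm{poly}(r)(e^{-r}+e^{-cr^2})=o(1)$.

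*Step 4: hiding a mode.* At time $T$, apply the sensor of Sec. 3.1 to the stored directions, with $\Lambda=r$ and $\kappa''=\kappa$. A Gaussian with standard deviation $b$, reduced modulo $\Lambda$, has density at most $1/\Lambda+1/b$.

Condition on the noises in (10), and reveal the variables $X_{t,p}$ chronologically. Each has conditional standard deviation at least $r$. The ideal vector $z$ therefore has density on the torus at most

$$\prod_{j=1}^n\Big(\frac C{r\tilde\rho^{j/2}}\Big)^K=\exp\Big[-\frac{K(\log r)^2}{\log(1/\tilde\rho)}+O(\log r)\Big].$$

A ball of radius $2R$ has volume at most $(2\pi R)^d=\exp[O(\log r\log\log r)]$. Lemma 5 now proves the first claim, once $\tilde\rho$ is close enough to $\rho$.

*The HMM case.* Define $n$ with $\tilde\rho=a^2$, and take $M=Kn$ and $T=n$. Let $A$ move each block of $K$ coordinates to the next block and multiply it by $a$. Observe nothing before time $T$. The coordinates of $X_T$ are independent Gaussians, and those in block $j$ have standard deviation at least $ra^{j-1}$. Apply Step 4 to $z=X_T$. The comparison with $\Gamma/2$ follows from $\rho\le a$. ∎

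### 3.4. Proof of Theorem 3

Choose $(1-a)^2<\kappa_0<\kappa$. Suppose (9) had a fixed point $v\in[1,1/\kappa_0)$. Then $x=1-1/v$ would lie in $(0,1)$ and satisfy

$$\kappa_0=1+a^2-x-a^2/x\le(1-a)^2,$$

a contradiction. The iterates are increasing, and the map in (9) blows up at $1/\kappa_0$. So there is a first index $T$ with $\kappa_0v_T\ge1$.

Starting at time 1, build $m$ level $T$ directions for time $T$, as in Sec. 3.3. Apply one more relay, with $\lambda=0$, $\tau=\Lambda^2$ and $\kappa'=\kappa_0$. This is allowed for *every* $\Lambda$, because $1/\Lambda^2-1/v_T>-\kappa_0$.

This system uses $m^T$ coordinates. Let $O_1$ be its outputs, and let $z_1$ be the value at time $T$ of its final direction. The pair $(O_1,z_1)$ is within total variation $2m^Te^{-\sqrt D}$ of a pair in which $z_1\sim\mathcal N(0,\Lambda^2)$ is independent of $O_1$.

Take $d=\lfloor M/m^T\rfloor$ independent copies $(O_i,z_i)$. Append the sensor of Sec. 3.1 with $\kappa''=\kappa-\kappa_0$. The negative log OL at time $T$ then has Hessian at least $-\kappa I$. Define

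$$b(O_i)=\sup_c\ \mathbb E\Big[\exp\Big(-\frac{\|z_i-c\|^2}{C_0\log\Lambda}\Big)\Bigm|O_i\Big].$$

Its mean is a supremum, over measurable choices $c(O_i)$, of means of $[0,1]$-valued functions. Comparison with the ideal pair therefore gives

$$\mathbb E\,b(O_i)\le C\sqrt{C_0\log\Lambda}\,/\Lambda+2m^Te^{-\sqrt D}.$$

Fix first $\Lambda$ and then $D$, both independent of $M$, so that the right side is at most $e^{-5}$. For every measurable $c$, Markov's inequality and independence of the copies give

$$\Pr(\|z-c(O)\|\le2R)\le e^{4d}\big(\mathbb E\,b(O_1)\big)^d\le e^{-d}.$$

By Lemma 5, $Q+1\ge e^d/2$.

If $\kappa>1-a^2$, the variance $\sum_{j<T}a^{2j}$ of an unobserved coordinate exceeds $1/\kappa_0$ for some $\kappa_0<\kappa$ and some $T$. We can feed such coordinates directly to the final relay. There is then a single observation, at time $T$, so the model is an HMM.

Finally, let $a=1$ and $\kappa\Delta\le1$, and rescale so that $\kappa=1$. At $T=\lceil2/\Delta\rceil$, each coordinate has variance in $[2,3]$. Taking $\kappa_0=\frac12$ and $[v_-,v_+]=[2,3]$ makes all constants absolute. ∎

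## 4. EXAMPLES AND DISCUSSION

**Example 1 (Failing sensors).** In the temperature network of [3], each sensor returns either a Gaussian measurement of variance $\sigma_o^2$ or a uniform outlier. One sensor contributes

$$\frac P{\sigma_o^2}-\frac{P(1-P)(x-y)^2}{\sigma_o^4}$$

to a diagonal entry of $\nabla^2E_t$. Here $P$ is the conditional probability that the sensor is working. If $y$ lies in the outlier range, $P$ has Gaussian decay in $x-y$, and otherwise $P=1$. So the contribution is bounded.

With a bounded number of such sensors per node, $\kappa$ and $L$ are independent of $M$, although the OL can have exponentially many modes. For mean-reverting dynamics with $\kappa\Delta\le(1-a)^2$, Theorem 1 gives a particle count that does not grow with the network when $K$ and $r$ are fixed.

**Example 2 (Unimodality is not sufficient).** The negative logarithm of $p(X_t\mid X_{t-1},S_t,Y_{1:t})$ has Hessian at least $(1/\Delta-\kappa)I$. So for $\kappa\Delta<1$, the unimodality assumption of [3] holds for every particle at every time.

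Take $a=\frac12$. As $\kappa\Delta$ increases from 0 to $\frac14$, the exponent $\Gamma$ increases from about $0.72K(\log r)^2$ to about $1.44K(\log r)^2$. Immediately above $\frac14$, the worst-case cost over adaptive OLs is exponential in $M$.

Now take $a=1$ and $K=0$. This is the model of [3] with temporally independent residual velocities. Theorem 3 then gives HMMs requiring $e^{cM}$ queries for every $0<\Delta\le1/\kappa$, at a time of order $1/(\kappa\Delta)$. The trace $M\Delta$ can be made as small as we like. This does not contradict convergence of PF-MT for fixed $M$ and $T$. It does rule out a total variation guarantee that is uniform in $M$ and $T$, uses subexponentially many queries, and rests only on unimodality and a small trace.

Several questions remain. Our sharp lower bounds use adaptive OLs. For HMMs we locate the optimal exponent only between $\Gamma/2$ and $\Gamma$, and the threshold only between $(1-a)^2$ and $1-a^2$. Theorem 1 assumes a correctly specified model and linear dynamics for $X_t$, and its particle count grows with $T$. PF-PM also revisits the whole path at each step. A recursive version with time-uniform error and the same exponent is open.
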